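# Adaptive Monte Carlo variance reduction for Lévy processes with control variates and mixed Esscher transforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint choice of a linear control variate and a change of measure for a non-degenerate square integrable Lévy process. Contrary to a theorem of Kawai (2008), the optimum over single Esscher transforms need not be unique. We optimize instead over all mixtures of Esscher transforms with parameter in a fixed ball. The minimal variance is never larger, and can be smaller by an arbitrary factor. A stochastic approximation algorithm, with its two time scales in either order, converges almost surely to the set of joint minimizers whenever the minimal variance is finite. If the variance is finite at one interior parameter, the variances converge as well, and the adaptive estimator satisfies the central limit theorem with the minimal variance. Interiority cannot be dropped, whatever the algorithm, when payoffs may involve an auxiliary random variable. Under stronger moment and identifiability conditions, a sample average version has excess variance O(ln n/n) if the optimal mixture is finite.

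*Keywords:* control variates, Esscher transform, Lévy process, mixture importance sampling, stochastic approximation.

*2020 Mathematics Subject Classification:* 65C05, 62L20, 60G51.

## 1 Introduction

Expectations of functionals of a Lévy process are usually computed by simulation. The terminal value of the process supplies both a linear control variate (CV) and, through the Esscher transform, an importance sampling (IS) measure. One would like to learn the best combination during the simulation itself.

Kawai [10] proposed a two-time-scale stochastic approximation for this purpose. His main result, Theorem 3.1 of [10], asserts almost sure convergence to a unique optimum. It assumes a pure-jump process with six moments and a bounded exponential moment domain. The Esscher parameter is confined to a compact set on which weighted fourth moments of the payoff are finite. The proof relies on convexity of the variance after the CV coefficient has been optimized out. Section 5.1 shows that this convexity can fail, together with the theorem as stated.

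Here we recover the intended conclusion with another algorithm, weaker hypotheses and a better limit. We sample from mixtures of Esscher transforms with parameter in a fixed ball, which under the assumptions of [10] can contain the whole domain.

1. The parameters converge almost surely to the set of global joint minimizers as soon as the minimal variance is finite. The minimizer is unique under a mild condition (Theorem 3.1).
2. If the variance is finite at one interior parameter, which need not be known, the variances converge and the central limit theorem holds with the minimal variance (Theorems 3.1 and 4.1). The payoff itself may have infinite variance.
3. At a boundary parameter of the domain, no algorithm can guarantee convergence of the variances (Theorem 3.3). In particular, it can be guaranteed for all square integrable payoffs exactly when the origin is relatively interior to the domain. Payoffs may use an auxiliary random variable here.
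4. Under identifiability and a weighted fourth moment, a sample average version has excess variance O(ln n/n) whenever the optimal mixture is finite, with no knowledge of the number of components (Theorem 4.2).

For IS alone, the variance is convex in the Esscher parameter. This is used by Ryu and Boyd [18], and by Lemaire and Pagès [14], whose projection-free Esscher scheme requires all exponential moments. Limit theorems for adaptive estimators were developed by Arouna [2], Lapeyre and Lelong [12], and Portier and Delyon [17]. Akyildiz [1] treats non-convex families by Langevin dynamics, under dissipativity and up to a residual error. CV and adaptive IS are also combined in [11, 13].

The closest work is that of He and Owen [7]. They prove joint convexity in the CV coefficients and the weights of a fixed finite list of proposals, and propose the sample average objective that we use in Section 4. They leave the analysis of adaptive strategies aside. Henderson and Pasupathy [8] use the same convexity for an entropy-regularized problem over all equivalent measures. Convexification by mixing is therefore not new. Our contribution is items 1–4, which concern a continuum of proposals without regularization and which, to our knowledge, have no counterpart in these works.

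We borrow several further tools. Defensive mixing is due to Hesterberg [9], and vanishing defensive weights appear in [5]. The analysis of averaged stochastic gradients follows Nemirovski *et al.* [16]. The optimality condition for a mixing measure, and the finite support argument, are analogues of those of Lindsay [15]. Hiding mass on a small event goes back to Bahadur and Savage [4]. Comparison of moments near a finite mixture is familiar from mixture estimation [3, 22].

Section 2 fixes the setting. Section 3 presents the parameter search and the main theorem, and Section 4 treats the resulting estimator. Section 5 gives two examples, and Section 6 discusses limitations. The positive results are proved in Appendix A and the negative ones in Appendix B.

## 2 Preliminaries

We write $\Pi_W$ for the Euclidean projection onto a closed convex set $W$, and $\operatorname{ri}W$ for the relative interior of a convex set. The space $\mathcal P(W)$ of probability measures on $W$ carries the weak topology. The letters $K$ and $c$ denote positive constants that may change from line to line.

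Let $X$ be a Lévy process in $\mathbb R^d$ on $[0,T]$ with Lévy measure $\nu$. A Gaussian component is allowed. *Throughout, $X_T$ is square integrable with invertible covariance matrix.* Put
$$\xi:=X_T-\mathbb E[X_T],\qquad \varphi(\lambda):=\ln\mathbb E[e^{\langle\lambda,\xi\rangle}]\in[0,+\infty],\qquad \Lambda:=\{\varphi<+\infty\}.$$
The function $\varphi$ is convex and lower semicontinuous. By Theorem 25.17 of [20], $\lambda\in\Lambda$ if and only if $\int_{\|z\|>1}e^{\langle\lambda,z\rangle}\nu(dz)<+\infty$. Fix $\rho>0$ and set
$$H:=\{\lambda\in\Lambda:\|\lambda\|\le\rho\}.$$
This set need not be closed. It has the same linear span as $\Lambda$, so $\operatorname{ri}H\subseteq\operatorname{ri}\Lambda$.

We wish to compute $C:=\mathbb E[F]$ for an integrable payoff $F=F(X,U)$. Here $U$ is uniform on $(0,1)$ and independent of $X$. It represents any randomness that is not tilted, such as the idiosyncratic factors in the credit models of [10].

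### 2.1 Control variates

For $\theta\in\mathbb R^d$, let $u_\theta:=F-\langle\theta,\xi\rangle$, so that $\mathbb E[u_\theta]=C$. *We exclude throughout the trivial case in which some $u_\theta$ vanishes almost surely.* With $c_0:=\min_{\|\theta\|=1}\mathbb E|\langle\theta,\xi\rangle|>0$, we have $\mathbb E|u_\theta|\ge c_0\|\theta\|-\mathbb E|F|$. By continuity, $\inf_\theta\mathbb E|u_\theta|>0$.

### 2.2 Importance sampling via mixed Esscher transforms

For $\lambda\in H$ and $\pi\in\mathcal P(H)$, define
$$L_\lambda:=e^{\langle\lambda,\xi\rangle-\varphi(\lambda)},\qquad q_\pi:=\int_HL_\lambda\,\pi(d\lambda),\qquad d\mathbb Q_\pi:=q_\pi\,d\mathbb P .$$
To sample from $\mathbb Q_\pi$, draw $\lambda$ from $\pi$ and simulate the Esscher transformed process, whose Lévy measure is $e^{\langle\lambda,z\rangle}\nu(dz)$. The variable $U$ remains uniform and independent of $X$. The density $q_\pi$ is an entire function of $\xi$, and $0<q_\pi\le e^{\rho\|\xi\|}$.

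## 3 Main framework

### 3.1 The joint variance

Under $\mathbb Q_\pi$, the variable $Y(\theta,\pi):=u_\theta/q_\pi$ has mean $C$ and variance
$$V(\theta,\pi):=M(\theta,\pi)-C^2,\qquad M(\theta,\pi):=\mathbb E[u_\theta^2/q_\pi].$$
Let $V^\dagger$ and $M^\dagger$ be the infima over $\mathbb R^d\times\mathcal P(H)$. Restricting to point masses gives
$$V^\circ:=\inf_{\theta\in\mathbb R^d,\ \lambda\in H}V(\theta,\delta_\lambda)\ \ge\ V^\dagger .$$
For every event $A$, the Cauchy–Schwarz inequality gives
$$\mathbb E[|u_\theta|;A]^2\le\mathbb E[u_\theta^2/q_\pi;A].\tag{3.1}$$
In particular $M^\dagger>0$. The function $(u,q)\mapsto u^2/q$ is convex for $q>0$, and
$$\frac{u^2}{q}+\frac{u'^2}{q'}-2\,\frac{((u+u')/2)^2}{(q+q')/2}=\frac{(uq'-u'q)^2}{qq'(q+q')}.\tag{3.2}$$

The following conditions are used only where they are named.

**(A)** $V(\theta_0,\pi_0)<+\infty$ for some $\theta_0$ and some $\pi_0$ carried by a compact subset of $\operatorname{ri}H$.

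**(B)** There are no real analytic functions $f,g$ on $\mathbb R^d$ with $g\not\equiv0$ and $Fg(\xi)=f(\xi)$ almost surely.

Condition (A) holds for every $F\in L^2$ if $0\in\operatorname{ri}\Lambda$. Condition (B) holds if $X_T$ has a density and either $F$ is not a function of $X_T$ or $0<\mathbb P(F=0)<1$. This is because a nonzero analytic function vanishes only on a Lebesgue null set.

### 3.2 Parameter search by stochastic approximation

Choose a non-increasing sequence $\alpha_k\in[1/(k+1),1/2]$ such that
$$\alpha_k\to0,\qquad \alpha_k^{-1}\,\mathbb E[\|\xi\|^2;\|\xi\|>\sqrt k]\to0.\tag{3.3}$$
Such a sequence always exists and does not depend on $F$. If $\xi\in L^4$, we may take $\alpha_k=1/(k+1)$.

Partition $H$ into $O(k^d)$ Borel cells of diameter at most $1/k$. In each cell, select a point at which $\varphi$ is within $1/k$ of its infimum over the cell. Let $H_k$ consist of these points and the origin, and put
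$$\Theta_k:=\{\|\theta\|\le k\},\qquad W_k:=\{w\in\mathcal P(H_k):w(\{0\})\ge\alpha_k\},\qquad A_k:=\{|F|\le k,\ \|\xi\|\le\sqrt k\}.$$
We regard $W_k$ as a subset of $\mathbb R^{H_k}$. Fix any $a,b\in(0,1)$.

The algorithm runs in batches $k=1,2,\dots$, starting from $(\bar\theta_1,\bar\pi_1)=(0,\delta_0)$. Batch $k$ draws $2^k$ conditionally independent samples $\omega_i$ from $\mathbb Q_{\bar\pi_k}$. With $s:=q_{\bar\pi_k}$, define
$$G_1(\theta,w):=-\mathbb 1_{A_k}\frac{u_\theta^2}{q_w^2\,s}\,(L_\lambda)_{\lambda\in H_k},\qquad G_2(\theta,w):=-2\,\mathbb 1_{A_k}\frac{u_\theta}{q_w\,s}\,\xi .$$
Start from any $(\theta_1,w_1)\in\Theta_k\times W_k$ determined by the past, and iterate
$$w_{i+1}=\Pi_{W_k}\big[w_i-2^{-ak}G_1(\theta_i,w_i)(\omega_i)\big],\tag{3.4}$$
$$\theta_{i+1}=\Pi_{\Theta_k}\big[\theta_i-2^{-bk}G_2(\theta_i,w_i)(\omega_i)\big].\tag{3.5}$$
Let $(\bar\theta_{k+1},\bar\pi_{k+1})$ be the average of $(\theta_i,w_i)$ over $1\le i\le2^k$. Each step evaluates $F$ once. Our main theorem reads as follows.

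**Theorem 3.1.** *(i) Suppose that $V^\dagger<+\infty$. Then $V$ has a minimizer. Almost surely, $\{(\bar\theta_k,\bar\pi_k)\}$ is relatively compact in $\mathbb R^d\times\mathcal P(H)$, and all its limit points are minimizers. If (B) holds too, the minimizer $(\theta^\dagger,\pi^\dagger)$ is unique, and $(\bar\theta_k,\bar\pi_k)\to(\theta^\dagger,\pi^\dagger)$ almost surely.*

*(ii) Under (A), $V(\bar\theta_k,\bar\pi_k)\to V^\dagger$ almost surely.*

The recursion sees only the truncated objective
$$M_k(\theta,\pi):=\mathbb E[u_\theta^2/q_\pi;A_k].$$
Even for $F\in L^2$, the obvious bound on the remainder involves $\alpha_k^{-1}\mathbb E[F^2;A_k^c]$, which may diverge however slowly $\alpha_k$ decreases. The next statement, which is deterministic, removes this obstacle.

**Proposition 3.2.** *Suppose that $M^\dagger<+\infty$. Let $(\theta_k,\pi_k)\in\mathbb R^d\times\mathcal P(H)$, with $k$ in an infinite set of positive integers, satisfy $\limsup_kM_k(\theta_k,\pi_k)\le M^\dagger$.*

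*(i) Along a subsequence, $(\theta_k,\pi_k)$ converges to a minimizer $(\theta^*,\pi^*)$ of $M$, and $q_{\pi_k}\to q_{\pi^*}$ pointwise.*

*(ii) If (A) holds and $\pi_k(\{0\})\ge\alpha_k$, then along this subsequence $u_{\theta_k}^2/q_{\pi_k}\to u_{\theta^*}^2/q_{\pi^*}$ in $L^1(\mathbb P)$.*

The idea behind (ii) is that optimality among mixtures gives $Y(\theta^*,\pi^*)$ a finite second moment under *every* Esscher measure with parameter in $H$. This supplies an exponential margin of integrability that was never assumed. Weak convergence of $\pi_k$ uses up an arbitrarily small part of that margin.

To discuss necessity, we define a *search procedure*. It draws successive samples of $(X,U)$, each from some $\mathbb Q_\pi$ selected using the past, and observes the samples and their payoffs. After $n$ samples it outputs $(\theta_n,\pi_n)\in\mathbb R^d\times\mathcal P(H)$. All choices are measurable and may use independent randomization and the law of $X$.

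**Theorem 3.3.** *Let $\lambda_0\in\Lambda$ with $\|\lambda_0\|<\rho$. The following are equivalent.*

*(a) There is a search procedure such that $V(\theta_n,\pi_n)\to V^\dagger$ in probability for every payoff $F(X,U)$ with $\mathbb E[F^2/L_{\lambda_0}]<+\infty$.*

*(b) $\lambda_0\in\operatorname{ri}\Lambda$.*

For example, when $d=1$ and $\lambda_0=0$, square integrability suffices unless exactly one of the two tails of $\nu$ has an exponential moment.

**Remark 3.4.** The assumptions of [10] imply (A). There $F\in L^4$, and the set of $\lambda$ with $\lambda\in\Lambda$ and $-2\lambda\in\Lambda$ has positive measure, so the origin is interior to $\Lambda$. Moreover $\Lambda$ is convex with finite positive volume, hence bounded. For large $\rho$ we get $H=\Lambda$, and $V^\dagger$ is at most the optimal variance considered in [10].

**Remark 3.5.** The choice $a>b$ makes the CV component the faster one, as in Theorem 3.1 of [10]. The choice $a<b$ is the ordering that Appendix B of [10] finds problematic for single transforms. For mixtures both orderings work, and so does $a=b$.

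## 4 Adaptive Monte Carlo variance reduction

The samples used for the search also estimate $C$. If the $n$th sample belongs to batch $k$, let $Y_n$ be the value of $Y(\bar\theta_k,\bar\pi_k)$ at that sample. No truncation is applied here. Put
$$EM_n:=\frac1n\sum_{i=1}^nY_i,\qquad EV_n^2:=\frac1n\sum_{i=1}^nY_i^2-EM_n^2.$$

**Theorem 4.1.** *Under (A), $EM_n\to C$ almost surely, $EV_n^2\to V^\dagger$ in probability, and*
$$\sqrt n\,(EM_n-C)\xrightarrow{\ \mathcal L\ }\mathcal N(0,V^\dagger).$$
*If in addition $F\in L^2$, then $n\,\mathbb E[(EM_n-C)^2]\to V^\dagger$.*

The corresponding Theorem 4.3 of [10] is stated for gamma processes and bounded payoffs.

For a rate of convergence, we assume (B) and
$$\mathbb E\big[(1+F^4)\,e^{16\rho\|\xi\|}\big]<+\infty.\tag{4.1}$$
If $F\in L^p$ for some $p>4$, then (4.1) holds for small $\rho$ when the origin is interior to $\Lambda$, and for all $\rho$ when $\Lambda=\mathbb R^d$. Fix $r\ge\|\theta^\dagger\|$. By (3.1), any $r\ge2\,\mathbb E[F^2]^{1/2}/c_0$ will do.

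Keep the batches, but replace (3.4)–(3.5) by the following rule. Let $(\bar\theta_{k+1},\bar\pi_{k+1})$ be a measurable minimizer, up to an error $2^{-k}$, of the convex function
$$\widehat M_k(\theta,\pi):=2^{-k}\sum_{i=1}^{2^k}\frac{u_\theta^2}{q_\pi\,q_{\bar\pi_k}}(\omega_i),\qquad\|\theta\|\le r,\quad\pi\in\mathcal P(H).\tag{4.2}$$
By continuity, it can be selected from a countable dense set of pairs in which $\pi$ has finite support.

**Theorem 4.2.** *Assume (B) and (4.1), and use the rule (4.2). The following hold for $n\ge2$, with constants that may depend on $X$, $F$, $\rho$ and $r$.*

*(i) $n\,\mathbb E[(EM_n-C)^2]\le V^\dagger+Kn^{-1/2}$.*

*(ii) If $\pi^\dagger$ has finite support, then $n\,\mathbb E[(EM_n-C)^2]\le V^\dagger+K\ln n/n$.*

*(iii) In every case, $n\,\mathbb E[(EM_n-C)^2]\le V^\circ+K\ln n/n$.*

*(iv) If $d=1$, then $\pi^\dagger$ has finite support unless $\mathbb E[u_{\theta^\dagger}^2\mid X_T]=M^\dagger q_{\pi^\dagger}^2$ almost surely. This exception cannot occur if $X_T$ has a density and $F$ vanishes on an event $\{X_T\in B\}$ of positive probability.*

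The vanishing condition in (iv) is met by call, put and digital payoffs on the terminal value, with or without barriers, provided they can finish out of the money.

## 5 Illustrations: the variance gamma process

Let $T=1$, and let $X$ be the difference of two independent standard gamma processes, so that $\nu(dz)=|z|^{-1}e^{-|z|}dz$. Then $\xi=X_1$ has density $e^{-|x|}/2$. We have $\Lambda=(-1,1)$ and $L_\lambda=(1-\lambda^2)e^{\lambda\xi}$. Take $H=\Lambda$.

### 5.1 Non-uniqueness for single transforms

Let $F=F_0+\xi$ with $F_0=5+\xi^2$. The hypotheses of Theorem 3.1 of [10] hold with the compact set $[-1/4,1/4]$. The function minimized there is $V_4(\lambda):=\min_\theta V(\theta,\delta_\lambda)$. Absorbing the term $\xi$ into $\theta$ gives
$$V_4(\lambda)+C^2=\frac1{1-\lambda^2}\left(\mathbb E[F_0^2e^{-\lambda\xi}]-\frac{\mathbb E[F_0\,\xi e^{-\lambda\xi}]^2}{\mathbb E[\xi^2e^{-\lambda\xi}]}\right),$$
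which is even in $\lambda$. From $\mathbb E[\xi^{2j}]=(2j)!$ we get $\mathbb E[F_0^2]=69$, $\mathbb E[F_0^2\xi^2]=1010$ and $\mathbb E[F_0\xi^2]=34$. Hence
$$V_4(\lambda)=20+(69+505-578)\lambda^2+O(\lambda^4)=20-4\lambda^2+O(\lambda^4).$$
Thus $V_4$ is not convex, and its minimizers come in nonzero pairs $\pm\lambda$.

Now start the recursion of [10] at $(\theta,\lambda)=(1,0)$, with truncation sets for $\theta$ symmetric about $1$. It is invariant under $(\theta-1,\lambda,X)\mapsto-(\theta-1,\lambda,X)$. Each $\lambda_n$ therefore has a symmetric law, and $\lambda_n$ cannot converge almost surely to any one minimizer. The error lies in the proof of Proposition 3.2(ii) of [10], where the Hessian of $V_4$ lacks the term $-V_{\lambda\theta}V_{\theta\theta}^{-1}V_{\theta\lambda}$.

### 5.2 The gain from mixing

Mixtures are known to help for two-sided rare events [19]. The control variate does not remove this advantage. Let $F=\mathbb 1(|\xi|>t)$ with $t\ge2$. Equal weights on $\pm(1-1/t)$ give $q_\pi\ge e^{t-1}/(2t)$ on $\{F=1\}$, so $V^\dagger\le2t\,e^{1-2t}$.

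For $\lambda\ge0$, we have $L_\lambda\le1$ on $\{\xi<0\}$, and therefore
$$M(\theta,\delta_\lambda)\ge\min_{\theta'}\mathbb E[u_{\theta'}^2;\xi<0]=\tfrac12e^{-t}-\tfrac14(t+1)^2e^{-2t}.$$
The case $\lambda\le0$ is symmetric. Since $C=e^{-t}$, we obtain $V^\dagger/V^\circ=O(te^{-t})$ as $t\to+\infty$.

## 6 Concluding remarks

Over Esscher mixtures, the parameters converge whenever the optimal variance is finite, and the variances converge under one finiteness condition at an interior point. Mixing also matters for the second conclusion. Proposition B.1 shows that single transforms cannot attain even their own optimum $V^\circ$ for all square integrable payoffs.

The method has costs. It requires $\varphi$ and the ability to simulate under Esscher measures. At step $n$ the recursion stores $O((\ln n)^d)$ weights, so it is suited to tilting a few factors, as in the applications of [10]. Its tuning was chosen for the proofs, and we report no numerical experiments. When $\Lambda$ is unbounded, optimality is relative to the chosen radius $\rho$. The rates of Theorem 4.2 are proved for (4.2) only.

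## A Proofs

*Proof of Proposition 3.2 (i).* Write $u_k:=u_{\theta_k}$ and $q_k:=q_{\pi_k}$. By (3.1),
$$M_k(\theta_k,\pi_k)^{1/2}\ge\big(c_0-\mathbb E[\|\xi\|;A_k^c]\big)\|\theta_k\|-\mathbb E|F|,$$
so $\{\theta_k\}$ is bounded (compare the proof of Theorem 1 in [8]). The measures $\mu_k:=e^{-\varphi}\pi_k$ have mass at most one on the compact set $\overline H$. Along a subsequence, $\theta_k\to\theta^*$ and $\mu_k\to\mu$ weakly. Then, pointwise,
$$u_k\to u^*:=u_{\theta^*},\qquad q_k\to q^*:=\int e^{\langle\lambda,\xi\rangle}\mu(d\lambda).$$

Fatou's lemma gives $m:=\int e^\varphi d\mu=\mathbb E[q^*]\le1$. Hence $\mu$ is carried by $\overline H\cap\Lambda=H$. If $\mu$ were zero, Fatou's lemma and $\mathbb P(u^*\ne0)>0$ would give $M_k(\theta_k,\pi_k)\to+\infty$. So $m>0$, and $\pi^*:=m^{-1}e^\varphi\mu$ belongs to $\mathcal P(H)$. By Fatou's lemma again,
$$M^\dagger\le M(\theta^*,\pi^*)=m\,\mathbb E[(u^*)^2/q^*]\le mM^\dagger .$$
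Thus $m=1$, $q^*=q_{\pi^*}$, and $(\theta^*,\pi^*)$ is a minimizer.

For open $O$, the function $e^\varphi\mathbb 1_O$ is nonnegative and lower semicontinuous, so $\liminf\pi_k(O)\ge\pi^*(O)$. Therefore $\pi_k\to\pi^*$ weakly. $\square$

*Proof of Proposition 3.2 (ii).* Put $Y^*:=u^*/q^*$. Let $\zeta$ be the orthogonal projection of $\xi$ onto the span of $H$.

*Step 1: the optimality condition.* For $\lambda\in H$ and $t\in(0,1)$, the density $\tilde q:=(1-t)q^*+tL_\lambda$ is an admissible mixture. Hence
$$t\,\mathbb E\left[\frac{(u^*)^2L_\lambda}{q^*\tilde q}\right]=M^\dagger-(1-t)\,\mathbb E\left[\frac{(u^*)^2}{\tilde q}\right]\le tM^\dagger .$$
Divide by $t$ and let $t\downarrow0$. Fatou's lemma yields
$$\mathbb E[(Y^*)^2L_\lambda]\le M^\dagger\qquad\text{for all }\lambda\in H.\tag{A.1}$$

*Step 2: a margin of integrability.* Let $(e_j)$ be an orthonormal basis of the span of $H$. For $\eta>0$, let $N$ be the finite set of vectors $2\eta\sum_j\pm e_j$. Then $e^{2\eta\|\zeta\|}\le\sum_{v\in N}e^{\langle v,\xi\rangle}$.

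By (A), we can choose $\eta$ so small that $\operatorname{supp}\pi_0+N$ is a compact subset of $\operatorname{ri}H$. The convex function $\varphi$ is bounded on that set. Consequently
$$q_{\pi_0}e^{2\eta\|\zeta\|}\le K\sum_{v\in N}\int L_{\lambda+v}\,\pi_0(d\lambda).$$
Put $R:=|u_{\theta_0}Y^*|\,e^{\eta\|\zeta\|}$. By the Cauchy–Schwarz inequality and (A.1),
$$\mathbb E[R]^2\le M(\theta_0,\pi_0)\,\mathbb E\big[(Y^*)^2q_{\pi_0}e^{2\eta\|\zeta\|}\big]<+\infty .$$

*Step 3: a lower bound on $q_k$.* Cover $\operatorname{supp}\mu$ by finitely many open balls $O_j$ of radius $\eta/2$ with centres $\lambda_j\in\operatorname{supp}\mu$. Since $\liminf_k\mu_k(O_j)\ge\mu(O_j)>0$, there is $c>0$ such that, for all large $k$,
$$q_k\ge c\,e^{-\eta\|\zeta\|/2}\max_je^{\langle\lambda_j,\xi\rangle}\ge c\,e^{-\eta\|\zeta\|}q^*.$$

*Step 4: the remainder.* Let $\beta>0$ bound $\|\theta_0\|$, $\|\theta^*\|$ and all $\|\theta_k\|$. Set $E:=\{|F|>2\beta\|\xi\|\}$.

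On $E$, the variables $|u_k|$, $|u^*|$ and $|u_{\theta_0}|$ all lie between $|F|/2$ and $3|F|/2$. Thus $u_k^2\le9|u_{\theta_0}u^*|$, and Step 3 gives $u_k^2/q_k\le9R/c$.

Off $E$, we have $u_k^2/q_k\le9\beta^2\|\xi\|^2/\alpha_k$. Moreover $A_k^c\setminus E\subseteq\{\|\xi\|>\sqrt k\}$ once $k\ge4\beta^2$. Therefore
$$\mathbb E[u_k^2/q_k;A_k^c]\le\frac9c\,\mathbb E[R;A_k^c]+\frac{9\beta^2}{\alpha_k}\,\mathbb E[\|\xi\|^2;\|\xi\|>\sqrt k],$$
which tends to zero by Step 2 and (3.3). It follows that $M(\theta_k,\pi_k)\to M^\dagger$. Scheffé's lemma turns the pointwise convergence of $u_k^2/q_k$ into $L^1$ convergence. $\square$

*Proof of Theorem 3.1.* In batch $k$, the function $\ell(\theta,w):=\mathbb 1_{A_k}u_\theta^2/(q_ws)$ is jointly convex. Its gradients in $w$ and $\theta$ are $G_1$ and $G_2$, and its mean under the sampling measure is $M_k(\theta,w)$.

On $A_k$, for $(\theta,w)\in\Theta_k\times W_k$, we have $|u_\theta|\le2k^{3/2}$, $L_\lambda\le e^{\rho\sqrt k}$ and $q_w,s\ge\alpha_k\ge1/(k+1)$. Hence both gradients are bounded in norm by a deterministic number $\Gamma_k\le e^{K\sqrt k}$.

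Let $(\theta',w')$ minimize $M_k$ on $\Theta_k\times W_k$, with value $m_k$. Since projections are non-expansive,
$$\langle G_1(\theta_i,w_i)(\omega_i),w_i-w'\rangle\le2^{ak-1}\big(\|w_i-w'\|^2-\|w_{i+1}-w'\|^2\big)+2^{-ak-1}\Gamma_k^2 .$$
The same inequality holds for $G_2$ and $\theta$, with $b$ in place of $a$. By convexity, the two left sides add up to at least $\ell(\theta_i,w_i)(\omega_i)-\ell(\theta',w')(\omega_i)$. Averaging over $i$, taking expectations and applying Jensen's inequality, we get
$$\mathbb E\big[M_k(\bar\theta_{k+1},\bar\pi_{k+1})-m_k\big]\le2^{(a-1)k}+2k^22^{(b-1)k}+(2^{-ak}+2^{-bk})\Gamma_k^2\le K2^{-ck}.\tag{A.2}$$
The variables on the left are nonnegative with summable expectations, so they tend to zero almost surely.

Now fix $(\theta,\pi)$. Move the mass of each cell to its selected point, and mix the result with $\delta_0$, giving $\delta_0$ the weight $\alpha_k$. This produces $w\in W_k$ with $q_w\ge(1-\alpha_k)e^{-2/\sqrt k}q_\pi$ on $A_k$. Hence $\limsup m_k\le M(\theta,\pi)$, and so
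$$\limsup_km_k\le M^\dagger.\tag{A.3}$$
Almost surely, Proposition 3.2 therefore applies to every subsequence of $k\mapsto(\bar\theta_{k+1},\bar\pi_{k+1})$. This proves all assertions except uniqueness.

If $(\theta,\pi)$ and $(\tilde\theta,\tilde\pi)$ are minimizers, (3.2) gives $u_\theta q_{\tilde\pi}=u_{\tilde\theta}q_\pi$ almost surely. Thus $F(q_{\tilde\pi}-q_\pi)$ is an analytic function of $\xi$. By (B), $q_{\tilde\pi}-q_\pi$ vanishes identically. Uniqueness of Laplace transforms gives $\pi=\tilde\pi$, and non-degeneracy of $\xi$ gives $\theta=\tilde\theta$. $\square$

*Proof of Theorem 4.1.* Let $v_n$ be the value of $V$ at the parameters used for sample $n$. It is predictable, and $v_n\to V^\dagger$ almost surely. The variables
$$\Delta_n:=(Y_n-C)\,\mathbb 1(v_n\le V^\dagger+1)$$
are martingale differences with bounded variances. Almost surely, they equal $Y_n-C$ for all large $n$. The series $\sum\Delta_n/n$ converges almost surely, so $EM_n\to C$ by Kronecker's lemma.

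We use Corollary 3.1 and Theorem 2.23 of [6] in the following form. Suppose that the averaged conditional variances of $\Delta_1,\dots,\Delta_n$ converge in probability to a constant $v$, and that for every $\tau>0$,
$$\frac1n\sum_{i\le n}\mathbb E\big[\Delta_i^2\,\mathbb 1(|\Delta_i|>\tau\sqrt n)\mid\text{past}\big]\to0\quad\text{in probability}.\tag{A.4}$$
Then $n^{-1/2}\sum_{i\le n}\Delta_i$ converges in law to $\mathcal N(0,v)$, and $n^{-1}\sum_{i\le n}\Delta_i^2\to v$ in probability.

The first hypothesis holds with $v=V^\dagger$. For the second, fix a realization to which Proposition 3.2 applies, and write $u_k$, $q_k$ for the residual and density of batch $k$. Every subsequence has a further subsequence along which $u_k^2/q_k$ converges in $L^1$ and $u_k/q_k$ converges pointwise to a finite limit. Hence, for any $t_k\to+\infty$ and all large $k$,
$$\mathbb E\big[(u_k/q_k-C)^2q_k;\ |u_k/q_k-C|>t_k\big]\le4\,\mathbb E\big[u_k^2/q_k;\ |u_k/q_k|>t_k/2\big]\longrightarrow0 .$$
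Batch $k$ starts at sample $2^k-1$. Taking $t_k=\tau2^{(k-1)/2}$ and Cesàro means proves (A.4). The central limit theorem and the convergence of $EV_n^2$ follow.

Finally, let $F\in L^2$. Then $M\le Kk^3$ on $\Theta_k\times W_k$, and
$$n\,\mathbb E[(EM_n-C)^2]=\frac1n\sum_{i\le n}\mathbb E[v_i].\tag{A.5}$$
Given $\tau>0$, there is $\tau'>0$ such that, for all large $k$, the inequality $M_k\le M^\dagger+\tau'$ at a point of $\Theta_k\times W_k$ implies $M\le M^\dagger+\tau$ there. Otherwise some sequence would contradict Proposition 3.2. By (A.2), (A.3) and Markov's inequality, for large $k$,
$$M^\dagger\le\mathbb E[M(\bar\theta_{k+1},\bar\pi_{k+1})]\le M^\dagger+\tau+Kk^32^{-ck}/\tau' .$$
So $\mathbb E[v_i]\to V^\dagger$, and (A.5) gives the last claim. $\square$

*Proof of Theorem 4.2.* Under (4.1), $H$ is the closed ball of radius $\rho$, and $q_\pi\ge c\,e^{-\rho\|\xi\|}$ uniformly in $\pi$. In particular $M$ is bounded on the feasible set of (4.2), and (A.5) holds. Write $z=(\theta,\pi)$ and $\mu=e^{-\varphi}\pi$, and let $u^\dagger$, $q^\dagger$, $\mu^\dagger$ correspond to the minimizer.

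*Step 1: a distance based on finitely many moments.* In Steps 1–4, suppose that $\operatorname{supp}\pi^\dagger=\{\lambda_1,\dots,\lambda_m\}$. With $\kappa$ a multi-index, define
$$D(z):=\|\theta-\theta^\dagger\|+\max_{|\kappa|\le2m}\Big|\int\lambda^\kappa\,d(\mu-\mu^\dagger)\Big| .$$
We claim that
$$\Big|\int f\,d(\mu-\mu^\dagger)\Big|\le K_0\|f\|_{C^2(H)}\,D(z)\qquad\text{for all }f\in C^2(H).\tag{A.6}$$
Choose affine functions $a_j$ so that $P:=\sum_ja_j\prod_{l\ne j}\|\cdot-\lambda_l\|^2$ has the same value and gradient as $f$ at every $\lambda_j$. The degree of $P$ is less than $2m$, and its coefficients are $O(\|f\|_{C^2})$. Taylor's formula at the nearest $\lambda_j$ gives
$$|f-P|\le K\|f\|_{C^2}\,P_0,\qquad P_0:=\prod_j\|\cdot-\lambda_j\|^2 .$$
Both $f-P$ and $P_0$ vanish on $\operatorname{supp}\mu^\dagger$, and $\int P_0\,d\mu=\int P_0\,d(\mu-\mu^\dagger)\le KD(z)$. Since $\mu\ge0$, this proves (A.6). In particular, $D$ vanishes only at the minimizer.

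*Step 2: a small class of entire functions.* Let $\mathcal E$ consist of the functions $h(x)=\int e^{\langle\lambda,x\rangle}\sigma(d\lambda)$, where $\sigma$ is a finite signed measure on $H$ satisfying $|\int f\,d\sigma|\le(K_0\vee2)\|f\|_{C^2}$ for all $f$. This class contains every $q_\pi$ and, by (A.6), every $(q_\pi-q^\dagger)/D(z)$.

For real or complex $x$, the homogeneous part of degree $j$ of $h\in\mathcal E$ is bounded by
$$K(1+j^2)\frac{(\rho\|x\|)^j}{j!}\le K(1+j^2)\,2^{-j}e^{2\rho\|x\|}.$$
Hence $\mathcal E$ is a normal family on $\mathbb C^d$, and it is bounded in the norm $\|h\|_*:=\sup_{x\in\mathbb R^d}e^{-2\rho\|x\|}|h(x)|$. For $\tau\in(0,1]$, it lies within distance $\tau$ of a bounded set of polynomials of degree $O(\ln(2/\tau))$. Its $\tau$-covering number in this norm therefore has logarithm at most $K\ln^{d+1}(2/\tau)$.

*Step 3: quadratic growth.* We show that
$$M(z)-M^\dagger\ge c\,D(z)^2.\tag{A.7}$$
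For $D(z)>0$, put $v:=(\theta-\theta^\dagger)/D(z)$ and $h:=(q_\pi-q^\dagger)/D(z)$. By (3.2),
$$\frac{M(z)-M^\dagger}{D(z)^2}\ge\frac12\,\mathbb E\Big[\big(\langle v,\xi\rangle q^\dagger+u^\dagger h(\xi)\big)^2e^{-3\rho\|\xi\|}\Big].$$
Suppose that the left side tends to zero along a sequence. By Step 2, we may assume that $(v,h)$ converges, with $h$ converging locally uniformly on $\mathbb C^d$. The limit satisfies
$$\|v\|+\max_{|\kappa|\le2m}|\partial^\kappa h(0)|=1 .$$
Fatou's lemma gives $u^\dagger h(\xi)=-\langle v,\xi\rangle q^\dagger$ almost surely. Condition (B) forces $h\equiv0$, and then $v=0$. This contradiction proves (A.7).

*Step 4: the sampling error.* With $v$ and $h$ as above,
$$\frac{u_\theta^2}{q_\pi}-\frac{(u^\dagger)^2}{q^\dagger}=D(z)\,\Phi,\qquad\Phi:=-\frac{\langle v,\xi\rangle(u_\theta+u^\dagger)}{q_\pi}-\frac{(u^\dagger)^2h(\xi)}{q_\pi q^\dagger}.$$
Regard $\Phi$ as indexed freely by $\|\theta\|\le r$, $\|v\|\le1$, $q_\pi$ and $h\in\mathcal E$, using $\|\cdot\|_*$ for the last two indices. Then $\Phi$ is bounded by
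$$\Psi:=K(1+F^2+\|\xi\|^2)\,e^{7\rho\|\xi\|},$$
and it is Lipschitz in its index with constant $\Psi$. For $s=q_{\bar\pi_k}$, the second moment of $\Psi/s$ under the sampling measure is $\mathbb E[\Psi^2/s]$. By (4.1), this is bounded by a deterministic constant. By Step 2, the class $\{\Phi/s\}$ is pointwise separable, and its uniform entropy integral is bounded independently of $s$.

Theorem 2.14.1 of [21] states that, for such a class, the largest deviation of an empirical mean of $N$ independent samples from its expectation has second moment at most $K/N$ times that of the envelope. We apply it conditionally on the earlier batches. The largest deviation $Z_k$ in batch $k$ then satisfies $\mathbb E[Z_k^2]\le K2^{-k}$.

Let $\hat z:=(\bar\theta_{k+1},\bar\pi_{k+1})$. Since $\widehat M_k(\hat z)\le\widehat M_k(\theta^\dagger,\pi^\dagger)+2^{-k}$,
$$M(\hat z)-M^\dagger\le2^{-k}+D(\hat z)Z_k.\tag{A.8}$$
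Together with (A.7), this gives $M(\hat z)-M^\dagger\le2^{1-k}+Z_k^2/c$, whose expectation is at most $K2^{-k}$. Each of the $O(\ln n)$ batches thus contributes a bounded amount to $\sum_{i\le n}(\mathbb E[v_i]-V^\dagger)$. By (A.5), this proves (ii).

*Step 5: parts (i) and (iii).* Without finite support, Step 2 and the derivation of (A.8) remain valid with $K_0=2$ and with $D$ replaced by the constant $1+2r$. The expected excess after batch $k$ is then at most $K2^{-k/2}$, which proves (i).

If $V^\dagger<V^\circ$, then (iii) follows from (i) after enlarging $K$. Suppose that $V^\dagger=V^\circ$. The infimum $V^\circ$ is attained, by continuity and (3.1). Uniqueness shows that $\pi^\dagger$ is a point mass, so (ii) applies.

*Step 6: part (iv).* Put $Y^\dagger:=u^\dagger/q^\dagger$. By (4.1), the function $g(\lambda):=\mathbb E[(Y^\dagger)^2e^{\lambda\xi-\varphi(\lambda)}]$ is analytic on $(-2\rho,2\rho)$. We have $g\le M^\dagger$ on $H$ by (A.1), and $\int g\,d\pi^\dagger=M^\dagger$. Hence $g=M^\dagger$ on $\operatorname{supp}\pi^\dagger$.

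If this support is infinite, $g$ is constant. Uniqueness of Laplace transforms then gives $\mathbb E[(Y^\dagger)^2\mid X_T]=M^\dagger$, which is the stated exception. Under the last hypothesis of (iv), this would imply $(\theta^\dagger x)^2=M^\dagger q^\dagger(x)^2$ on a set of positive Lebesgue measure, hence for all $x$. That is false at $x=0$. $\square$

## B Boundary parameters and single transforms

We prove Theorem 3.3 together with the following statement.

**Proposition B.1.** *For the process of Section 5, no search procedure whose outputs $\pi_n$ are point masses satisfies $V(\theta_n,\pi_n)\to V^\circ$ in probability for every $F\in L^2$.*

*A common construction.* Fix a search procedure. Split $U$ into a symmetric sign $S$ and an independent uniform variable $U'$. We shall choose finite functions $0=g_0\le g_1\le\cdots$ of $\xi$, and integers $1=N_0<N_1<\cdots$. Let $I_l\subseteq(2^{-l-1},2^{-l}]$ be an interval of length $2^{-l-1}/N_{l-1}$. For $1\le j\le\infty$, put
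$$F_j:=S\,\Big(\sum_{1\le l\le j}(g_l-g_{l-1})\frac{\mathbb 1(U'\in I_l)}{|I_l|}\Big)^{1/2}.$$
Write $g_\infty:=\lim g_j$. Conditioning on $X_T$ shows that, for the payoff $F_j$,
$$M(\theta,\pi)=\mathbb E\big[(g_j+\langle\theta,\xi\rangle^2)/q_\pi\big].\tag{B.1}$$

Suppose that at each stage we can choose $g_{j+1}$ so that, when the procedure is run on $F_j$,
$$J_{j+1}(\pi_n)\to+\infty\ \text{ in probability},\qquad\text{where }J_{j+1}(\pi):=\mathbb E[g_{j+1}/q_\pi].\tag{B.2}$$
Then choose $N_j>N_{j-1}$ so that $J_{j+1}(\pi_{N_j})>j$ with probability at least $1-2^{-j}$.

The payoffs $F_j$ and $F_\infty$ differ only when $U'\in\bigcup_{l>j}I_l$. Under every $\mathbb Q_\pi$, this event has probability at most $2^{-j}/N_j$. The two runs can therefore be coupled to agree for $N_j$ samples with probability at least $1-2^{-j}$. By (B.1), the run on $F_\infty$ satisfies
$$\mathbb P\big(M(\theta_{N_j},\pi_{N_j})>j\big)\ge1-2^{1-j}\qquad\text{for all }j.\tag{B.3}$$
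Its variances thus have no finite limit in probability.

*Proof of Theorem 3.3.* If (b) holds, then $\lambda_0\in\operatorname{ri}H$, and (a) follows from Theorem 3.1(ii).

Now suppose that (a) holds and (b) fails. Pick $\lambda'\in\operatorname{ri}H$ and put $v:=\lambda'-\lambda_0$. Then $\lambda_0+tv\in H$ for $t\in[0,1]$. Also $\lambda_0-tv\notin\Lambda$ for every $t>0$, since otherwise convexity would place $\lambda_0$ in $\operatorname{ri}\Lambda$. For $j\ge1$, let $\lambda_j:=\lambda_0+3^{-j}v$. Then
$$2\lambda_j-\lambda_0\in\Lambda,\qquad2\lambda_{j+1}-\lambda_j=\lambda_0-3^{-j-1}v\notin\Lambda .$$
By the first relation, we can choose $t_j>0$ with $\sum_jt_j\,\mathbb E[L_{\lambda_j}^2/L_{\lambda_0}]^{1/2}<+\infty$. Set
$$s_j:=\sum_{l=1}^jt_l,\qquad p_j:=s_j^{-1}\sum_{l=1}^jt_lL_{\lambda_l},\qquad g_j:=(s_jp_j)^2 .$$
Minkowski's inequality gives $\mathbb E[g_\infty/L_{\lambda_0}]<+\infty$. So every $F_j$, including $F_\infty$, belongs to the class in (a).

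For the payoff $F_j$ with $j<\infty$, (B.1) gives
$$M(\theta,\pi)\ge s_j^2\Big(1+\mathbb E\big[(p_j-q_\pi)^2/q_\pi\big]\Big)\ge s_j^2\Big(1+\big(\mathbb E|p_j-q_\pi|\big)^2\Big).$$
The value $s_j^2$ is attained at $\theta=0$ and $q_\pi=p_j$. By (a), the $L^1(\mathbb P)$ distance from $q_{\pi_n}$ to $p_j$ therefore tends to zero in probability.

On $\{\langle v,\xi\rangle\le0\}$, we have $p_j\le KL_{\lambda_j}$, and so
$$g_{j+1}/p_j\ge c\,e^{\langle2\lambda_{j+1}-\lambda_j,\xi\rangle}.$$
This exponential has infinite expectation, and on the complementary event it is at most $e^{\langle\lambda_0,\xi\rangle}$. Hence $\mathbb E[g_{j+1}/p_j]=+\infty$.

By Fatou's lemma, the map $q\mapsto\mathbb E[g_{j+1}/q]$ is lower semicontinuous in $L^1(\mathbb P)$. Thus (B.2) holds, and (B.3) contradicts (a). $\square$

*Proof of Proposition B.1.* Suppose that such a procedure exists. Take $g_1:=\mathbb 1(\xi>0)$, and define inductively
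$$g_{j+1}:=g_j+t_j\,e^{(b_j-1)\xi}\,\mathbb 1(\xi<0).$$
Here $b_j\in(0,1)$ is specified below, and $t_j>0$ is so small that $\mathbb E[(g_{j+1}-g_j)(1+|\xi|)]\le2^{-j-2}$. Then all $F_j$, including $F_\infty$, lie in $L^2$. Also $\mathbb E[g_j\xi]\ge1/4$.

The function $f_j(\lambda):=\mathbb E[g_j/L_\lambda]$ is convex. It is finite and smooth near the origin, with $f_j'(0)=-\mathbb E[g_j\xi]<0$. Choose $b_j>0$ in that neighbourhood with $f_j'(b_j)<0$. Then
$$\inf_{\lambda\le b_j}f_j(\lambda)=f_j(b_j)>\inf_\lambda f_j(\lambda).$$
By (B.1), the procedure run on $F_j$ must therefore output a parameter larger than $b_j$ with probability tending to one. But $\mathbb E[g_{j+1}/L_\lambda]=+\infty$ for every $\lambda\ge b_j$. So (B.2) holds, and (B.3) gives a contradiction. $\square$

**Remark B.2.** If $\nu$ is infinite, both negative results hold for payoffs that depend on the path alone. Let $m$ be the least positive integer for which a jump of norm greater than $1/m$ occurs in $[0,T]$. Let $N$ be the number of such jumps and $\tau$ the time of the first. Given the jump sizes, the jump times are independent and uniform. Hence $(1-\tau/T)^N$ is uniform and independent of $X_T$ under every $\mathbb Q_\pi$, and it can replace $U$.
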